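\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{\mathbb T}
\newcommand{\cS}{\mathcal S}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Matrix Completion using Several Kronecker Configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Completing a $P\times Q$ matrix of low Kronecker rank takes at least of order $\sqrt{PQ}$ entries, whatever the configuration of the Kronecker product. We determine how many entries are needed when a bounded matrix has approximately low Kronecker rank under several configurations at once. The dimensions and the configurations are arbitrary. Up to factors that depend only on the rank, the accuracy and the number of configurations, the minimax sample size is $D+\log PQ$, where $D$ is an explicit expression in least common multiples. Configurations that do not divide one another can be far more informative than nested ones. Two configurations that each need $(PQ)^{2/3}$ entries can together need only $(PQ)^{1/3}$, and each further configuration can halve the exponent. A polynomial-time spectral algorithm attains these exponents without knowing the configurations. The main tool is an inverse theorem: if two configurations fit a bounded matrix, then its spectrum is concentrated on a bounded number of arcs, whose length is set by the arithmetic of the two configurations.
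\end{abstract}

\section{Introduction}

Missing entries of a matrix can be recovered only if the matrix has some structure, and the usual structure is low rank \citep{CR09}. \citet{CCX19} replace it by low Kronecker rank (K-rank). In their model the $P\times Q$ signal is a short sum of products $A\otimes B$, where the size $(p,q)$ of $A$, called the configuration, may be any pair of divisors of $P$ and $Q$. For K-rank one they prove that the configuration can be selected consistently. Their theory requires more than $\sqrt{PQ}$ observed entries. Like that of \citet{CCX22}, it also assumes a representation gap between the true configuration and all others.

\citet{CCX19} also consider the opposite situation, in which several configurations fit. They average the matrices completed under different configurations, and find empirically that this reduces the error and fills in entries that one configuration cannot reach. They give no theory for the procedure. It raises a basic question: if several configurations fit the same matrix, how many entries are needed to complete it?

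Earlier work addresses nested configurations. A matrix that has low K-rank along a chain of nested configurations is a tensor train \citep{Os11}. For tensor trains of fixed order with equal sides, \citet{CLX22} give an efficient method that uses about $\sqrt{PQ}$ entries. The same square root appears for other tensor formats \citep{MS18}, and \citet{BM16} give evidence that it is a computational barrier, although fewer entries suffice when computation is unrestricted \citep{GPY19}. For simultaneous structures in general, \citet{Oy15} and \citet{Mu14} show that, with Gaussian measurements, adding convex penalties does essentially no better than using the best one. If the block sizes of two configurations do not divide one another, the two rearranged matrices are not unfoldings of a common reshaping of the matrix, and the tensor results do not apply.

In this article we answer the question for all dimensions and all sets of a bounded number of configurations. The minimax sample size has order $D+\log PQ$, with $D$ given in Definition~\ref{def:D}. We also give a polynomial-time method. For suitable configurations it is optimal up to a logarithm and uses polynomially fewer than $\sqrt{PQ}$ entries. At such sample sizes almost every entry is irrecoverable, in the sense of \citet{CCX19}, under \emph{every} configuration. We assume no representation gap and no bound on condition numbers, and the K-ranks need only be approximate.

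The gain comes from a rigidity phenomenon: two incommensurate block structures can coexist only in a matrix with concentrated spectrum. Its classical relatives are the theorem of \citet{FW65} on two periods and the theorem of \citet{Co69} on two bases. The closest results known to us are the extension of Cobham's theorem to regular sequences by \citet{Be07} and its asymptotic version by \citet{Ko22}. These concern infinite sequences that are structured at all scales. Our Theorem~\ref{thm:two} uses only two block sizes, allows a fixed mean squared error, and has polynomial bounds that do not depend on the dimensions. In the converse direction, band-limited functions are known to have small approximate ranks at fine scales \citep{Li23}.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:method} describes the algorithm. Section~\ref{sec:theory} states the results, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} lists what remains open. The proofs are in the Appendix.

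\textbf{Notation:} Let $N=PQ\ge2$, $\T=\mathbb R/\mathbb Z$ and $\e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. Rows and columns are numbered from $0$. For matrices of the same size, $\ip{X}{X'}$ is the \emph{average} of $X_t\overline{X'_t}$ over the positions $t$, and $\|X\|^2=\ip XX$ is the mean square. The Frobenius, spectral and entrywise maximum norms are $\|\cdot\|_F$, $\|\cdot\|_S$ and $\|\cdot\|_{\max}$, and $|v|$ is the Euclidean norm of a vector. Constants $C$ are absolute and constants $C_k$ depend only on $k$. Both may change between occurrences.

\section{Low K-rank under Several Configurations}\label{sec:model}

\subsection{K-rank and the effective dimension}

A configuration is a pair $c=(p,q)$ with $p\mid P$ and $q\mid Q$. It cuts a $P\times Q$ matrix into $pq$ blocks of size $(P/p)\times(Q/q)$. The matrix has K-rank at most $r$ under $c$ if it equals $\sum_{\alpha\le r}A_\alpha\otimes B_\alpha$ with each $A_\alpha$ of size $p\times q$. Equivalently, its blocks span a space of dimension at most $r$. Let $\rho_r(X;c)$ be the distance in $\|\cdot\|$ from $X$ to the set of such matrices. It is computed by a singular value decomposition \citep{VP93}, so for real $X$ it does not matter whether complex factors are allowed.

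\begin{defi}[{\bf Effective dimension and volume}]\label{def:D}
Let $\cS$ be a nonempty set of configurations $c=(p_c,q_c)$. For $J\subseteq\cS$ put
\[
D_J=\left\lceil\frac{\min\{p_c:c\in\cS\setminus J\}}{\lcm\{p_c:c\in J\}}\right\rceil
\left\lceil\frac{\min\{q_c:c\in\cS\setminus J\}}{\lcm\{q_c:c\in J\}}\right\rceil .
\]
An empty least common multiple is $1$, and the empty minima are $P$ and $Q$ respectively. Define
\[
D(\cS)=\max_{J\subseteq\cS}D_J,\qquad V(\cS)=\prod_{J\subseteq\cS}D_J .
\]
\end{defi}

Informally, $D_J$ counts the parameters of a pattern that repeats from block to block under the configurations in $J$, and is nearly constant within the blocks of the others. For one configuration, $D=\max\{pq,N/(pq)\}\ge\sqrt N$ and $V=N$.

\subsection{Connection to tensor completion}\label{sec:digits}

If $\ell\mid L\mid P$, every row index has a unique expansion
\[
i=(P/\ell)\,i_0+(P/L)\,x+u,\qquad 0\le i_0<\ell,\quad 0\le x<L/\ell,\quad 0\le u<P/L .
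\]
We call $x$ the \emph{digit between $\ell$ and $L$}. Column digits are defined in the same way. Chains of divisors of $P$ and of $Q$ expand both indices into digits, and so turn a matrix into a tensor. For a set $\mathcal A$ of these digits, the \emph{unfolding along $\mathcal A$} has its rows indexed by $\mathcal A$ and its columns indexed by the other digits. Let $\rho_r(X;\mathcal A)$ be the distance from $X$ to the matrices for which this unfolding has rank at most $r$. Then $\rho_r(X;c)$ is the case in which $\mathcal A$ is the block index of $c$.

Let $|\cS|=k$, and list $\cS$ as $c_1,\dots,c_k$ with $p_1\le\dots\le p_k$. Put $p_{k+1}=P$, $L_0=1$ and $L_j=\lcm(p_1,\dots,p_j)$. For $1\le j\le k+1$, the \emph{$j$th row digit of $\cS$} is the digit between $L_{j-1}$ and $L_j$. It has
\[
\text{size }\ m_j=L_j/L_{j-1},\qquad
\text{bandwidth }\ d_j=\lceil p_j/L_{j-1}\rceil\le m_j,\qquad
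\text{label }\ \{c_1,\dots,c_{j-1}\}.
\]
The column digits of $\cS$ are defined likewise, after sorting $\cS$ by $q$. The one or two digits with label $J$ form the \emph{mode} $J$. There are at most $2k$ modes.

The number $D_J$ is the product of the bandwidths of the digits with label $J$. Indeed, the first factor of $D_J$ is $d_j$ if $J=\{c_1,\dots,c_{j-1}\}$. For any other $J$, some configuration outside $J$ precedes one in $J$, and that factor is $1$. In particular $V(\cS)\le N$. When $P$ and $Q$ are prime powers, every bandwidth equals the size of its digit and $V(\cS)=N$. In general the bandwidths can be much smaller than the sizes.

\section{Methodology}\label{sec:method}

\subsection{Tiles}

The functions of a digit $x$ of size $m$ have the orthonormal basis of characters $\e(\nu x/m)$, $0\le\nu<m$. If the digit has bandwidth $d$, we split the frequencies $\nu$ into consecutive \emph{bands} of $d$ frequencies, the last of which may be shorter.

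Choose one band for each digit of $\cS$. The products of the corresponding characters span a subspace $T$ of $\mathbb C^{P\times Q}$, which we call a \emph{tile}. The tiles form an orthogonal decomposition of $\mathbb C^{P\times Q}$. Each is a tensor product over the modes,
\[
T=\bigotimes_J T_J,\qquad \dim T_J\le D_J,\qquad \dim T\le V(\cS).
\]
Write $Z_T$ for the projection of a matrix $Z$ on $T$. Write $U_{T,J}[Z]$ for the matrix of its coefficients in the character basis, with rows indexed by the characters of $T_J$. Thus $\|U_{T,J}[Z]\|_F=\|Z_T\|$.

\subsection{Estimation}\label{sec:est}

We observe the entries of $Y=X+E$ on a random set $\Omega$ that contains each position with probability $\tau$, where $E$ has standard Gaussian entries. The expected sample size is $n=\tau N$.

We first make three independent data sets, by the sample splitting of \citet{CLMW11} and Gaussian data fission \citep{LDWR21}. Define $\tau'\ge\tau/3$ by $(1-\tau')^3=1-\tau$. For $t\in\Omega$, draw independent Bernoulli$(\tau')$ variables $\delta^{(1)}_t,\delta^{(2)}_t,\delta^{(3)}_t$, conditioned not to be all zero. For $t\notin\Omega$ set all three to zero. Draw standard Gaussian variables $g_t^{(1)},g_t^{(2)},g_t^{(3)}$, with average $\bar g_t$, and put
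\begin{equation}\label{eq:split}
Z^{(i)}_t=\frac{\delta_t^{(i)}}{\tau'}\Big\{Y_t+\sqrt3\,\big(g_t^{(i)}-\bar g_t\big)\Big\},\qquad i=1,2,3 .
\end{equation}
Unconditionally, the $\delta_t^{(i)}$ are independent Bernoulli$(\tau')$ variables. The three noise terms at a position are jointly Gaussian with variance $3$ and covariance $0$. Hence the $Z^{(i)}$ are independent, and each has mean $X$.

Algorithm~\ref{alg} uses two of these data sets to learn a basis inside each tile. The third selects the coefficients and the set $\cS$. Learning mode subspaces from unbiased Gram matrices is the spectral method of \citet{MS18}, and selecting from a library of bases goes back to \citet{DJ94}. The new ingredient is the decomposition into tiles.

\begin{algorithm}[htb]
\caption{Matrix Completion with Several Unknown Configurations}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} the observed entries, $\tau$, and tuning parameters $k,M,K$.
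\STATE Form $Z^{(1)},Z^{(2)},Z^{(3)}$ by \eqref{eq:split}.
\FOR{every $\cS$ with $|\cS|\le k$ and $K\{D(\cS)+\sqrt{V(\cS)}\}\log N\le n$}
\STATE For each tile $T$ and mode $J$, put $U_i=U_{T,J}[Z^{(i)}]$. Take the eigenvectors of $(U_1U_2^*+U_2U_1^*)/2$ as an orthonormal basis of $T_J$.
\STATE Take products over the modes within each tile, which gives an orthonormal basis of $\mathbb C^{P\times Q}$.
\STATE Let $\Phi_\cS$ consist of the $\min(M,N)$ basis elements $\phi$ with the largest $|\ip{Z^{(3)}}{\phi}|$.
\ENDFOR
\STATE Let $\hat\Phi$ be the set $\Phi_\cS$ with the largest value of $\sum_{\phi\in\Phi_\cS}|\ip{Z^{(3)}}{\phi}|^2$.
\STATE Return the real part of $\sum_{\phi\in\hat\Phi}\ip{Z^{(3)}}{\phi}\phi$, trimmed entrywise to $[-1,1]$.
\end{algorithmic}
\end{algorithm}

By the divisor bound there are $N^{o(1)}$ sets $\cS$ for fixed $k$. Counting an eigendecomposition as cubic, the algorithm takes $N^{3+o(1)}$ arithmetic operations.

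\section{Theoretical Analysis}\label{sec:theory}

\subsection{Assumptions}

\begin{assump}[{\bf Bounded entries}]\label{a:b}
$X$ is real and $\|X\|_{\max}\le1$.
\end{assump}

\begin{assump}[{\bf Simultaneous fit}]\label{a:f}
For an integer $r\ge1$, a number $0<\eps\le1/2$ and a set $\cS$ of at most $k$ configurations, $\rho_r(X;c)\le\eps$ for every $c\in\cS$.
\end{assump}

\begin{assump}[{\bf Observations}]\label{a:o}
The entries of $E$ are independent standard Gaussian variables. The positions belong to $\Omega$ with probability $\tau$, independently of each other and of $E$.
\end{assump}

Let $\mathcal X(\cS,r,\eps)$ be the class of matrices satisfying Assumptions~\ref{a:b} and~\ref{a:f}. Assumption~\ref{a:b} takes the place of incoherence. Assumption~\ref{a:f} describes the regime of a small representation gap, in which each of several configurations fits the whole matrix. It differs from the hybrid model of \citet{CCXh}, in which each configuration fits one summand.

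\subsection{Properties of matrices with several configurations}

Write $X_{ij}=\sum_{\xi,\zeta}\tilde X(\xi,\zeta)\,\e(\xi i/P+\zeta j/Q)$. For $L\mid P$, let $\mu_L$ be the measure on $\T$ that puts mass $|\tilde X(\xi,\zeta)|^2$ at $\xi/L$, for each $(\xi,\zeta)$. Its total mass is $\|X\|^2$. It is the power spectrum of $X$ with respect to the cyclic shift by $P/L$ rows.

\begin{thm}[{\bf Two configurations}]\label{thm:two}
Let $\|X\|_{\max}\le1$. Let $c_1=(p_1,q_1)$ and $c_2=(p_2,q_2)$ be any configurations, and put $L=\lcm(p_1,p_2)$. For all $r_1,r_2\ge1$ and $0<\eta\le1$ there is a union $\Gamma$ of at most $Cr_1r_2\eta^{-8}$ arcs, each of length $\max(p_1,p_2)/L$, such that
\[
\mu_L(\T\setminus\Gamma)^{1/2}\le\rho_{r_1}(X;c_1)+\rho_{r_2}(X;c_2)+\eta .
\]
The same holds with rows and columns interchanged.
\end{thm}

The length of the arcs equals $\gcd(p_1,p_2)/\min(p_1,p_2)$. The theorem says nothing when $p_1\mid p_2$, and is strongest for coprime $p_1$ and $p_2$.

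\textbf{Remark:} Theorem~\ref{thm:two} also gives a deterministic condition for a representation gap. Suppose that $X$ has K-rank $r_1$ under $c_1$, and that no set $\Gamma$ of the stated size has mass above $\eta^2$. Then $\rho_{r_2}(X;c_2)\ge\|X\|-2\eta$, so $c_2$ explains almost none of the signal.

\begin{thm}[{\bf Structure}]\label{thm:str}
There is an integer $R=R(k,r,\eps)\le(r/\eps)^{C_k}$ such that the following hold under Assumptions~\ref{a:b} and~\ref{a:f}.
\begin{enumerate}
\item[(i)] There is a set $\mathcal T$ of at most $R$ tiles with $\|X-\sum_{T\in\mathcal T}X_T\|\le C_k\eps$.
\item[(ii)] Every mode $J$ satisfies $\rho_R(X;J)\le C_k\eps$.
\end{enumerate}
\end{thm}

Thus, after an explicit unitary transformation, $X$ is close to a bounded number of tensors of bounded rank, with sides at most $D_J$. None of the bounds involves $P$ or $Q$.

\subsection{Properties of the recovered matrix}

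\begin{thm}[{\bf Minimax sample size}]\label{thm:mm}
Suppose that Assumption~\ref{a:o} holds, and let $r\ge1$ and $0<\eps\le1/2$.
\begin{enumerate}
\item[(i)] There is an estimator $\hat X$, depending on $(k,r,\eps,\tau)$ but not on $\cS$, such that for every $\cS$ with $|\cS|\le k$,
\[
n\ge(r/\eps)^{C_k}\{D(\cS)+\log N\}\quad\Longrightarrow\quad
\sup_{X\in\mathcal X(\cS,r,\eps)}\mathbb E\|\hat X-X\|^2\le C_k\eps^2 .
\]
\item[(ii)] Let $r\ge2$ and $N\ge32$. For every $\cS$ with $|\cS|\le k$ and every estimator $\hat X$, which may depend on $\cS$,
\[
n\le\frac{\eps^4}{1024k^2}\{D(\cS)+\log N\}\quad\Longrightarrow\quad
\sup_{X\in\mathcal X(\cS,r,\eps)}\mathbb E\|\hat X-X\|^2\ge\frac18 .
\]
\end{enumerate}
\end{thm}

For fixed $k$, $r\ge2$ and small $\eps$, the sample size needed for accurate completion therefore has exact order $D(\cS)+\log N$, uniformly in $P$, $Q$ and $\cS$. The estimator in (i) is an exhaustive search. The next result concerns efficient computation.

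\begin{thm}[{\bf Recovery in polynomial time}]\label{thm:alg}
Run Algorithm~\ref{alg} with $M=R^{2k+1}$ and $K=(r/\eps)^{C_k}$, where $R$ is given by Theorem~\ref{thm:str} and $C_k$ is large enough. Under Assumptions~\ref{a:b} to~\ref{a:o}, if
\[
n\ge K\big\{D(\cS)+\sqrt{V(\cS)}\big\}\log N,
\]
then the output satisfies $\mathbb E\|\hat X-X\|^2\le C_k\eps^2$.
\end{thm}

\textbf{Remark:} When $\sqrt V=O(D)$, Algorithm~\ref{alg} is optimal among all estimators up to the factor $\log N$. We do not prove that efficient methods need the term $\sqrt V$ in the other cases. Lemma~\ref{lem:embed} shows that the class contains an enlarged copy of every rank-one sign tensor with certain sides of order $D_J$. So $\sqrt V$ corresponds to the square-root barrier of \citet{BM16} for these smaller tensors.

\section{Examples}\label{sec:ex}

\subsection{Two configurations}

Table~\ref{tab} evaluates the results for five pairs. In the fourth row the bandwidths are $(u,2,u)$ in each direction, so $D=u^2$ and $\sqrt V=2u^2$. The configurations there have the same order of size as those in the first row. The drop from $N^{2/3}$ to $N^{1/3}$ is due to coprimality alone.

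\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$P=Q$ & $\cS$ & Better one alone & Minimax & Algorithm~\ref{alg}\\
\hline
$2u^3$ & $(u,u),\ (2u,2u)$ & $2/3$ & $2/3$ & $2/3$\\
$u^3$ & $(u,u),\ (u^2,u^2)$ & $2/3$ & $1/3$ & $1/2$\\
$u^2$ & $(u,u),\ (u^2,1)$ & $1/2$ & $1/4$ & $1/2$\\
$u^2(u+1)$ & $(u,u),\ (u+1,u+1)$ & $2/3$ & $1/3$ & $1/3$\\
$u^2(u^2+1)$ & $(u,u),\ (u^2+1,u^2+1)$ & $1/2$ & $1/4$ & $3/8$\\
\hline
\end{tabular}
\caption{Exponent of $N$ in the sample size as $u\to\infty$. The last column is the guarantee of Theorem~\ref{thm:alg}.}\label{tab}
\end{table}

\subsection{Many configurations}

Let $k\ge2$, $p_1=u$, $p_2=u^2+1$, and $p_{j+1}=p_1\cdots p_j+1$ for $2\le j<k$. These numbers are pairwise coprime. Take $P=Q=p_1\cdots p_k$ and $\cS=\{(p_j,p_j):j\le k\}$. The bandwidths are $(u,u+1,2,\dots,2,1)$ in each direction. Hence
\[
D\asymp\sqrt V\asymp u^2\asymp N^{1/(3\cdot2^{k-2})} .
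\]
The minimax exponents are $1/3,1/6,1/12,\dots$, and Algorithm~\ref{alg} attains all of them.

\subsection{Irrecoverable entries}

\citet{CCX19} call an entry irrecoverable under a configuration if nothing is observed in its block, or if its position within the block is observed in no block. One of these two sets of positions has at most $\sqrt N$ elements. An entry is therefore recoverable with probability at most $n/\sqrt N$. Suppose that $n\le N^{1/2-\delta}$ for a fixed $\delta>0$. Since there are $N^{o(1)}$ configurations, all but a vanishing expected fraction of the entries are irrecoverable under all configurations at once. An average of separate completions is undefined at those entries, whereas Algorithm~\ref{alg} succeeds at such sample sizes in the coprime examples above.

\section{Conclusion}\label{sec:con}

We have determined the value of knowing that several Kronecker configurations fit a matrix. It is governed by least common multiples, and it can reduce the sample size to an arbitrarily small power of $PQ$, even for polynomial-time methods.

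Our bounds are sharp in the dimensions and the configurations, but we do not claim that they are sharp in $k$, $r$ or $\eps$. The proof gives constants $C_k$ that grow quickly with $k$, and we have not studied the algorithm numerically. It would be useful to find the optimal dependence on these parameters, and to decide whether efficient methods need $\sqrt V$ entries.

\newpage
\appendix
\centerline{\bf\Large Appendix}

\section{Proof of Theorem~\ref{thm:two}}

The Fej\'er kernel $F_H(\theta)=H^{-1}(\sin\pi H\theta/\sin\pi\theta)^2$ is a probability density on $\T$ and a trigonometric polynomial of degree less than $H$. Since $F_H(\theta)\le1/(4H\theta^2)$ on $[-1/2,1/2]$,
\begin{equation}\label{eq:fejer}
\int_{|\theta|\ge w}F_H(\theta)\,d\theta\le\frac1{2Hw}.
\end{equation}

\begin{lem}\label{lem:par}
Let $\Psi$ be a self-adjoint operator with $0\preceq\Psi\preceq I$. If $\|X-Z_i\|\le\eps_i$ for $i=1,2$ and $|\ip{\Psi Z_1}{Z_2}|\le\gamma^2$, then $\|\Psi^{1/2}X\|\le\eps_1+\eps_2+\gamma$.
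\end{lem}
\begin{proof}
We have
\[
\|\Psi^{1/2}(Z_1+Z_2)\|^2=\|\Psi^{1/2}(Z_1-Z_2)\|^2+4\,\mathrm{Re}\ip{\Psi Z_1}{Z_2}\le(\eps_1+\eps_2+2\gamma)^2,
\]
and $X$ is within $(\eps_1+\eps_2)/2$ of $(Z_1+Z_2)/2$.
\end{proof}

Put $g=P/L$ and $a_i=L/p_i$. Then $a_1$ and $a_2$ are coprime, and a block of $c_i$ has $a_ig$ rows. For a matrix $B$ of the size of such a block, define the periodogram
\[
f_B(\theta)=\frac{p_iq_i}{N}\sum_{u=0}^{g-1}\sum_j\Big|\sum_{x=0}^{a_i-1}B_{gx+u,\,j}\,\e(-x\theta)\Big|^2 .
\]
It is a nonnegative trigonometric polynomial of degree less than $a_i$, and $\int_\T f_B=\|B\|^2$.

\begin{lem}[Overlap inequality]\label{lem:ov}
For $i=1,2$, let $Z_i=\sum_\alpha A_{i\alpha}\otimes B_{i\alpha}$ have configuration $c_i$, with $\sum_\alpha|A_{i\alpha}|^2\le1$ entrywise. Put $f_i=\sum_\alpha f_{B_{i\alpha}}$. Then
\[
|\ip{Z_1}{Z_2}|^2\le\frac4{\min(a_1,a_2)}\int_\T f_1f_2 .
\]
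\end{lem}
\begin{proof}
Put $\tilde L=\lcm(q_1,q_2)$, $\tilde g=Q/\tilde L$ and $b_i=\tilde L/q_i$. Let $a=\min(a_1,a_2)$ and $b=\min(b_1,b_2)$. A \emph{cell} is a nonempty intersection of a block of $c_1$ with a block of $c_2$. There are at most $(p_1+p_2)(q_1+q_2)\le4L\tilde L/(ab)$ cells.

Extend each $B_{i\alpha}$ periodically to a $P\times Q$ matrix. Let $s_{\alpha\beta}(\omega)$ be the sum of the entrywise product of $B_{1\alpha}$ and $\overline{B_{2\beta}}$ over a cell $\omega$. The coefficients supplied by $A_{1\alpha}$ and $A_{2\beta}$ are constant on each cell. Applying the Cauchy--Schwarz inequality first over $(\alpha,\beta)$ and then over the cells gives
\begin{equation}\label{eq:cells}
N^2|\ip{Z_1}{Z_2}|^2\le\frac{4L\tilde L}{ab}\sum_{\alpha,\beta}\sum_\omega|s_{\alpha\beta}(\omega)|^2 .
\end{equation}

Cut the original matrix $B_{i\alpha}$ into $a_i\times b_i$ pieces of size $g\times\tilde g$. Let $v_{i\alpha}(x)\in\mathbb C^{g\tilde g}$ be the piece in position $x\in\mathbb Z^2$, and put $v_{i\alpha}(x)=0$ outside the range. Suppose that $\omega$ is the intersection of block $(j_1,l_1)$ of $c_1$ and block $(j_2,l_2)$ of $c_2$. Then
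\[
s_{\alpha\beta}(\omega)=\sum_{x\in\mathbb Z^2}v_{2\beta}(x+h)^*v_{1\alpha}(x),\qquad h=(a_1j_1-a_2j_2,\ b_1l_1-b_2l_2).
\]
By coprimality, $h$ determines $j_1$ modulo $a_2$ and $l_1$ modulo $b_2$. Moreover $(h,j_1,l_1)$ determines the cell. Thus each $h$ arises from at most $p_1q_1/(a_2b_2)=L\tilde L/(a_1a_2b_1b_2)$ cells. Put $\hat v(\vartheta)=\sum_xv(x)\e(-x\cdot\vartheta)$ for $\vartheta\in\T^2$. By Parseval's identity,
\[
\sum_\omega|s_{\alpha\beta}(\omega)|^2
\le\frac{L\tilde L}{a_1a_2b_1b_2}\int_{\T^2}|\hat v_{2\beta}^*\hat v_{1\alpha}|^2
\le\frac{L\tilde L}{a_1a_2b_1b_2}\int_{\T^2}|\hat v_{1\alpha}|^2|\hat v_{2\beta}|^2 .
\]
Let $\varphi_i=\sum_\alpha|\hat v_{i\alpha}|^2/(a_ib_ig\tilde g)$. Since $N=L\tilde Lg\tilde g$, inequality \eqref{eq:cells} yields
\[
|\ip{Z_1}{Z_2}|^2\le\frac4{ab}\int_{\T^2}\varphi_1\varphi_2 .
\]
Finally, $\int\varphi_i(\theta,\theta')\,d\theta'=f_i(\theta)$ by Parseval's identity, and $\varphi_i(\theta,\theta')\le b_if_i(\theta)$ by the Cauchy--Schwarz inequality. Use the second fact for an index $i$ with $b_i=b$, and the first for the other index. This gives $\int\varphi_1\varphi_2\le b\int f_1f_2$.
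\end{proof}

We now prove the theorem. It suffices to prove it for $\eta\le1/4$ with $4\eta$ in place of $\eta$ in the conclusion. By symmetry assume $a_2\le a_1$, so that the arcs have length $1/a_2$. If $a_2<2\eta^{-2}$, take $\Gamma=\T$. Otherwise put $H=\lfloor\eta^2a_2\rfloor\ge\eta^2a_2/2$.

Let $\eps_i=\rho_{r_i}(X;c_i)$. A best approximation $X_i=\sum_\alpha A_{i\alpha}\otimes B_{i\alpha}$ is obtained by projecting each block of $X$ on the span of at most $r_i$ orthonormal matrices $B_{i\alpha}$. Each block has mean square at most $1$, so Bessel's inequality gives $\sum_\alpha|A_{i\alpha}|^2\le1$ entrywise. The function $f_2=\sum_\alpha f_{B_{2\alpha}}$ has $\int f_2\le r_2$.

\emph{A filter that removes the peaks of $f_2$.} Put $\lambda=\eta^4a_2/r_1$. Partition $\T$ into $a_2$ equal arcs $I$ and let $y_I=\sup_If_2/\lambda$. We have $\sup_If_2\le a_2\int_If_2+\int_I|f_2'|$. Bernstein's inequality for trigonometric polynomials gives $\int|f_2'|\le2\pi a_2\int f_2$. Therefore
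\[
\sum_Iy_I\le8r_1r_2\eta^{-4}.
\]
Let $G$ be the union of the $(y_I/H)$-neighborhoods of the arcs $I$ with $y_I>1$. Put $\psi=F_H*\mathbf 1_{\T\setminus G}$. Then $0\le\psi\le1$ and $\psi$ has degree less than $H$. By \eqref{eq:fejer}, $\psi\le1/(2y_I)$ on each arc with $y_I>1$. Hence
\begin{equation}\label{eq:flat}
\psi^2f_2\le\lambda\quad\text{on }\T .
\end{equation}
Also by \eqref{eq:fejer}, $\psi\ge1-\eta^2$ outside the $1/(H\eta^2)$-neighborhood of $G$. Each $I$ with $y_I>1$ contributes to this neighborhood an arc of length at most
\[
1/a_2+2(y_I+\eta^{-2})/H\le9\eta^{-4}y_I/a_2 .
\]
So the neighborhood is contained in a union $\Gamma$ of at most $80r_1r_2\eta^{-8}$ arcs of length $1/a_2$.

\emph{The filter nearly annihilates $X$.} Let $(SZ)_{ij}=Z_{i+g,j}$, with the row index taken modulo $P$. Write $\psi(\theta)=\sum_{|h|<H}\psi_h\e(h\theta)$ and put $\Psi=\sum_h\psi_hS^h$. Then $0\preceq\Psi\preceq I$ and $\|\Psi^{1/2}X\|^2=\int\psi\,d\mu_L$.

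Let $W$ set to zero the first $Hg$ and the last $Hg$ rows of every block of $c_1$. Since $X$ is bounded, $\|X-WX\|^2\le2H/a_1\le2\eta^2$. Thus $\|X-WX_1\|\le\eps_1+\sqrt2\eta$. The shifts in $\Psi$ move no nonzero row of $WX_1$ out of its block. Consequently
\[
\Psi WX_1=\sum_\alpha A_{1\alpha}\otimes B'_\alpha\qquad\text{with}\qquad f_{B'_\alpha}=\psi^2f_{WB_{1\alpha}} .
\]
Now $\sum_\alpha\int f_{WB_{1\alpha}}\le r_1$. Lemma~\ref{lem:ov} and \eqref{eq:flat} give $|\ip{\Psi WX_1}{X_2}|^2\le4\lambda r_1/a_2=4\eta^4$. By Lemma~\ref{lem:par},
\[
\Big(\int\psi\,d\mu_L\Big)^{1/2}\le\eps_1+\eps_2+2\sqrt2\eta .
\]
The total mass of $\mu_L$ is at most $1$, so $\mu_L(\T\setminus\Gamma)\le\int\psi\,d\mu_L+\eta^2$. The theorem follows. \qed

\section{Proof of Theorem~\ref{thm:str}}

The first lemma passes from the spectrum of the whole matrix to that of one digit.

\begin{lem}[Localization]\label{lem:loc}
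Let $\|X\|_{\max}\le1$ and $0<\eta\le1$. Let $x$ be the row digit between $\ell$ and $L$, of size $m=L/\ell$. Suppose that $\mu_L(\T\setminus\Gamma)\le\alpha^2$ for a nonempty union of arcs $\Gamma$. Let $\Pi$ be the projection, acting on the digit $x$, onto the characters $\e(\nu x/m)$ for which $\nu/m$ is within $4\eta^{-4}/m$ of $\Gamma$. Then $\|X-\Pi X\|\le\alpha+3\eta$.
\end{lem}
\begin{proof}
If $m<2\eta^{-2}$ then $\Pi=I$. Otherwise put $H=\lfloor\eta^2m\rfloor$ and $w=1/(H\eta^2)\le2\eta^{-4}/m$. Obtain $X'$ from $X$ by setting to zero the rows with $x\ge m-H$. Then $\|X-X'\|\le\eta$.

Let $S$ be the cyclic shift by $P/L$ rows, and let $S_0$ be the shift that replaces $x$ by $x+1$ modulo $m$ and fixes the other digits. Let $\mu$ and $\mu_0$ be the spectral measures of $X'$ for these two unitary operators, so that $\ip{S^hX'}{X'}=\int\e(h\theta)\,d\mu$ and likewise for $S_0$. For $0\le h\le H$, adding $h$ to $x$ causes no carry on the support of $X'$. Hence $\ip{S^hX'}{X'}=\ip{S_0^hX'}{X'}$, and by conjugation this holds for $|h|\le H$. It follows that $\mu*F_H=\mu_0*F_H$.

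Write $\Gamma_w$ for the closed $w$-neighborhood of $\Gamma$. Two applications of \eqref{eq:fejer} give
\[
\mu_0(\T\setminus\Gamma_{2w})\le(\mu_0*F_H)(\T\setminus\Gamma_w)+\eta^2/2\le\mu(\T\setminus\Gamma)+\eta^2\le(\alpha+\eta)^2+\eta^2 .
\]
The last step uses $\|X-X'\|\le\eta$ and the triangle inequality for a spectral projection of $S$. The left side is at least $\|X'-\Pi X'\|^2$, which proves the lemma.
\end{proof}

Part (b) of the next lemma is a stable form of a rank inequality of \citet{CHLW14}. Note that $\rho_r(X;\mathcal A)$ does not change when $\mathcal A$ is replaced by its complement. It equals the minimum of $\|X-\Pi X\|$ over orthogonal projections $\Pi$ of rank at most $r$ acting on the digits in $\mathcal A$.

\begin{lem}\label{lem:bool}
Let $\|X\|\le1$, and let $\mathcal A_1,\mathcal A_2$ be sets of digits in a common expansion, with $\rho_{r_i}(X;\mathcal A_i)\le\eps_i$.
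\begin{enumerate}
\item[(a)] If the two sets are disjoint, then $\rho_{r_1r_2}(X;\mathcal A_1\cup\mathcal A_2)\le\eps_1+\eps_2$.
\item[(b)] If $r\ge r_1r_2\eta^{-4}$, then $\rho_r(X;\mathcal A_1\cap\mathcal A_2)\le\eps_1+\eps_2+\eta$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\Pi_1,\Pi_2$ be optimal projections. For (a), use $\Pi_1\Pi_2$.

For (b), let $G_i$ be the partial trace of $\Pi_i$ over the digits of $\mathcal A_i$ outside $\mathcal A_1\cap\mathcal A_2$. Then $G_i\succeq0$ and $\tr G_i\le r_i$. Let $\Psi$ be the spectral projection of $G_1$ for the eigenvalues at most $\eta^4/r_2$. The rank of $I-\Psi$ is at most $r_1r_2\eta^{-4}$. Regarding the operators as acting on $\mathcal A_1\cup\mathcal A_2$,
\[
\|\Pi_2\Psi\Pi_1\|_S^2\le\tr(\Pi_2\Psi\Pi_1\Psi)=\tr(G_2\Psi G_1\Psi)\le\eta^4,
\]
where the last trace is over $\mathcal A_1\cap\mathcal A_2$. Thus $|\ip{\Psi\Pi_1X}{\Pi_2X}|\le\eta^2$. Lemma~\ref{lem:par} gives $\|\Psi X\|\le\eps_1+\eps_2+\eta$.
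\end{proof}

We turn to the theorem, and may assume $|\cS|=k$. Call a number \emph{tame} if it is at most $(r/\eps)^{C_k}$. Since $r/\eps\ge2$, constants are tame. Call a set of digits, or a configuration, \emph{good} if its value of $\rho_R$ is at most $C_k\eps$ for a tame $R$. All the preceding results are applied with $\eta=\eps$, and the number of applications depends only on $k$.

\emph{Step 1.} We prove the following statement for $1\le j\le k+1$.
\begin{quote}
$(H_j)$\quad The measure $\mu_{L_j}$ has mass at most $C_k\eps^2$ outside a tame number of arcs of length $p_j/L_j$.
\end{quote}
It is trivial for $j=1$ and $j=k+1$, where $p_j=L_j$.

Suppose that $(H_j)$ holds for some $j\le k$. Apply Lemma~\ref{lem:loc} to the digit between $p_j$ and $L_j$. Each arc accounts for at most $2+8\eps^{-4}$ of its characters. Therefore
\begin{equation}\label{eq:good}
\text{the digit between $p_j$ and $L_j$ is good.}
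\end{equation}
The block index of the configuration $(L_j,q_j)$ consists of this digit and the block index of $c_j=(p_j,q_j)$. By Lemma~\ref{lem:bool}(a), $(L_j,q_j)$ is good.

If $j<k$, apply Theorem~\ref{thm:two} to $(L_j,q_j)$ and $c_{j+1}$. It shows that $\mu_{L_{j+1}}$ has mass at most $C_k\eps^2$ outside a tame number of arcs of length $\max(L_j,p_{j+1})/L_{j+1}$. If $p_{j+1}\ge L_j$, this is $(H_{j+1})$.

Otherwise these arcs have length $1/m$, where $m=L_{j+1}/L_j$. The measure $\mu_{L_j}$ is the image of $\mu_{L_{j+1}}$ under $\theta\mapsto m\theta$. The preimage of an arc from $(H_j)$ consists of $m$ equally spaced arcs of length $p_j/L_{j+1}\le p_{j+1}/L_{j+1}$. At most three of them meet a given arc of length $1/m$. Intersecting the two families of arcs proves $(H_{j+1})$.

The same argument applies to the columns.

\emph{Step 2.} Apply Lemma~\ref{lem:loc} and $(H_j)$ to the $j$th row digit of $\cS$. Each arc accounts for at most $d_j+1+8\eps^{-4}$ cyclically consecutive frequencies, and these meet a tame number of bands. So, for each row or column digit, projecting $X$ on a tame number of bands changes it by at most $C_k\eps$. The product of these $2k+2$ commuting projections is the projection on a tame number of tiles. This proves (i).

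\emph{Step 3.} For $c\in\cS$, let $\mathcal A_c$ be the set of digits of $\cS$ whose label does not contain $c$. Suppose that $c$ has position $j$ in the row order and position $j'$ in the column order, and let $\tilde L_{j'}$ be the column analogue of $L_{j'}$. Then $\mathcal A_c$ is the block index of $(L_j,\tilde L_{j'})$. This index is made up of the block index of $c$, the row digit between $p_c$ and $L_j$, and the column digit between $q_c$ and $\tilde L_{j'}$. By \eqref{eq:good}, its column version and Lemma~\ref{lem:bool}(a), the set $\mathcal A_c$ is good. So is its complement.

The mode $J$ is the intersection of the sets $\mathcal A_c$ for $c\notin J$ and of the complements of $\mathcal A_c$ for $c\in J$. Applying Lemma~\ref{lem:bool}(b) $k-1$ times proves (ii). \qed

\section{Proof of Theorem~\ref{thm:mm}}

Let $R$ and $\mathcal T$ be as in Theorem~\ref{thm:str}, and put $M=R^{2k+1}$.

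\begin{lem}[Sparse expansion]\label{lem:sp}
Let $X\in\mathcal X(\cS,r,\eps)$. For each $T\in\mathcal T$ and each mode $J$, let $G_{T,J}$ be a Hermitian matrix within $\gamma$ of $U_{T,J}[X]U_{T,J}[X]^*$ in spectral norm, and fix an orthonormal eigenbasis of it. Among the products of these eigenvectors there is a set $\Phi$ with $|\Phi|\le M$ and
\[
\|X\|^2-\sum_{\phi\in\Phi}|\ip X\phi|^2\le C_k\eps^2+4kR^2\gamma .
\]
\end{lem}
\begin{proof}
Let $\Pi_{T,J}$ project on the leading $\min(R,\dim T_J)$ eigenvectors. Let $\Phi$ consist of their products in the tiles of $\mathcal T$. Write $U=U_{T,J}[X]$. For every projection $\Pi$ of rank at most $R$, the numbers $\tr(\Pi G_{T,J})$ and $\tr(\Pi UU^*)$ differ by at most $R\gamma$. Hence
\[
\|X_T-\Pi_{T,J}X_T\|^2\le\rho_R(X_T;J)^2+2R\gamma .
\]
The matrices $U_{T,J}[X]$, for different $T$, are disjoint submatrices of the unfolding of $X$ along $J$ in the character basis. Restricting a best approximation of rank $R$ to them shows that $\sum_T\rho_R(X_T;J)^2\le\rho_R(X;J)^2$. The projections of different modes commute. So the quantity to be bounded is at most
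\[
\Big\|X-\sum_{T\in\mathcal T}X_T\Big\|^2+\sum_{T\in\mathcal T}\sum_J\|X_T-\Pi_{T,J}X_T\|^2,
\]
and Theorem~\ref{thm:str} completes the proof.
\end{proof}

\begin{lem}[Matrix Bernstein bound]\label{lem:bern}
Let $\|X\|_{\max}\le1$ and $Z_t=\delta_t(X_t+\sigma E_t)/\tau$, where $\sigma^2\le3$, and the Bernoulli$(\tau)$ variables $\delta_t$ and standard Gaussian variables $E_t$ are independent. Let $M_t$ be fixed complex $a\times b$ matrices, and put
\[
v=\max\Big\{\Big\|\frac1N\sum_tM_tM_t^*\Big\|_S,\ \Big\|\frac1N\sum_tM_t^*M_t\Big\|_S\Big\}.
\]
For $s>0$ and $w=s/(\tau N)$, with probability at least $1-(a+b)\exp(-s)$,
\[
\Big\|\frac1N\sum_t(Z_t-X_t)M_t\Big\|_S\le C\Big(\sqrt{vw}+w\max_t\|M_t\|_S\Big).
\]
\end{lem}
\begin{proof}
We use Theorem~6.2 of \citet{Tr12}. It concerns independent centered Hermitian $d\times d$ matrices $W_t$ with $\mathbb EW_t^m\preceq\frac{m!}2B^{m-2}\Sigma_t$ for all $m\ge2$, and states that
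\[
\Pr\Big\{\lambda_{\max}\Big(\sum_tW_t\Big)\ge x\Big\}\le d\exp\Big\{-\frac{x^2/2}{\|\sum_t\Sigma_t\|_S+Bx}\Big\}.
\]
The centered variables $\zeta_t=\tau(Z_t-X_t)$ satisfy $\mathbb E|\zeta_t|^m\le m!\,C^m\tau$. Apply the inequality to $W_t=\zeta_tH_t$, where $H_t=\left(\begin{smallmatrix}0&M_t\\M_t^*&0\end{smallmatrix}\right)$, with $\Sigma_t=C\tau H_t^2$ and $B=C\max_t\|M_t\|_S$.
\end{proof}

\emph{Upper bound.} Let $K$ be a large tame number, and consider all $\cS$ with $|\cS|\le k$ and $K\{D(\cS)+\log N\}\le n$. There are at most $N^k$ of them. By Lemma~\ref{lem:sp} with $\gamma=0$, each $X\in\mathcal X(\cS,r,\eps)$ is within $C_k\eps$ of a sum of $M$ terms $\beta\bigotimes_J\phi_J$. Here $|\beta|\le1$, and the $\phi_J$ are unit vectors in the factors of one of at most $N$ tiles.

The unit ball of $\mathbb C^d$ has a $\delta$-net of size at most $(3/\delta)^{2d}$. Replace each $\beta$ and each $\phi_J$ by a point of such a net, with $\delta=\eps/\{(2k+1)M\}$. This changes the sum by at most $\eps$. Then take real parts and trim to $[-1,1]$, which does not increase the distance to $X$. We obtain a finite set $\mathcal N$ that approximates all the classes under consideration within $C_k\eps$. It satisfies $\log|\mathcal N|\le K_0n/K$ for a tame $K_0$ that does not depend on $K$.

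Let $Z_t=Y_t/\tau$ for $t\in\Omega$ and $Z_t=0$ otherwise. Let $\hat X$ minimize $\|Z-X'\|$ over $X'\in\mathcal N$. Expanding the squares gives
\[
\|\hat X-X\|^2\le\min_{X'\in\mathcal N}\|X'-X\|^2+4\max_{X'\in\mathcal N}|\ip{Z-X}{X'}| .
\]
Put $s=\log(2|\mathcal N|/\eps^2)$. As $n\ge K$, a large enough tame $K$ ensures $s\le\eps^4n$. By the scalar case of Lemma~\ref{lem:bern}, the maximum is at most $C\eps^2$ with probability at least $1-\eps^2$. The loss never exceeds $4$, so (i) follows.

\emph{Lower bound.} Split the range of the $j$th row digit of $\cS$ into
\[
d_j'=\max\Big\{1,\Big\lfloor\frac{\eps^2p_j}{2kL_{j-1}}\Big\rfloor\Big\}\ge\frac{\eps^2d_j}{8k}
\]
intervals, each of length at most $2m_j/d'_j$. The \emph{coarse value} of the digit is the interval that contains it. Do the same for the column digits.

\begin{lem}\label{lem:embed}
For each mode $J$, let $s_J$ be any $\{\pm1\}$-valued function of the coarse values of its digits. Then the matrix $X=\prod_Js_J$ belongs to $\mathcal X(\cS,1,\eps)$.
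\end{lem}
\begin{proof}
Fix $c=c_i$. The row digits whose label contains $c$ are those with $j>i$. They are periodic in the row index with period $P/p_i$, because $p_i\mid L_{j-1}$. The same holds for the columns. So all blocks of $\prod_{J\ni c}s_J$ are equal.

For $j\le i$, the coarse value of the $j$th row digit is constant if $d'_j=1$. Otherwise it changes at most $L_{j-1}d'_j\le\eps^2p_i/(2k)$ times as the row index increases. Thus all these coarse values are constant on all but a fraction $\eps^2/2$ of the $p_i$ rows of blocks. The same holds for the columns. Hence $\prod_{J\not\ni c}s_J$ is constant on each block, apart from a fraction at most $\eps^2$ of the blocks. Setting $X$ to zero on the exceptional blocks gives a matrix of K-rank at most one within $\eps$ of $X$.
\end{proof}

Suppose first that $D\ge\log N$, so that $n\le\eps^4D/(512k^2)$. Take a mode $J$ with $D_J=D$. Let the values of $s_J$ be independent random signs, and set the other factors in Lemma~\ref{lem:embed} to $1$. Each sign occupies a fraction at most $256k^2/(\eps^4D)$ of the entries. With probability at least $1/2$ none of these entries is observed, and the sign is then independent of the data. The Bayes risk is therefore at least $1/2$.

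Suppose next that $D<\log N$, so that $n\le(\log N)/512$. By the addition formula, the matrices $X_{ij}=\cos2\pi(\xi i/P+\zeta j/Q)$ have K-rank at most $2$ under every configuration. Taking one frequency from each pair $\pm(\xi,\zeta)$ gives at least $N/2$ orthogonal matrices of mean square at least $1/2$. Their pairwise distances are at least $1$. For each of them, the law of the data has Kullback--Leibler divergence at most $n/2$ from the law under $X=0$. By Fano's inequality, every test among them has average error probability at least
\[
1-\frac{n/2+\log2}{\log(N/2)}\ge\frac12 .
\]
The test that selects the matrix nearest to $\hat X$ errs only if $\|\hat X-X\|\ge1/2$. So the worst-case risk is at least $1/8$. This proves (ii). \qed

\section{Proof of Theorem~\ref{thm:alg}}

Put $s=C_k\log(N/\eps)$ and $w=s/(\tau'N)$. Below, Lemma~\ref{lem:bern} is applied at most $C_kN^{k+2}$ times, to matrices with at most $N$ rows and columns. For a suitable constant in $s$, all the resulting bounds hold together with probability at least $1-\eps^2$. Every set examined by the algorithm, including the true set $\cS$, satisfies
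\[
Dw\le\kappa,\qquad\sqrt V\,w\le\kappa,\qquad\text{where}\quad\kappa=\frac{3s}{K\log N}\le\frac{C_k\log(1/\eps)}K .
\]
We take $K$ large enough that $\kappa\le1$.

\emph{The Gram matrices.} Fix a tile $T$ and a mode $J$ of the true set $\cS$. Let $U=U_{T,J}[X]$ have size $a\times b$. Then
\[
\|U\|_S\le1,\qquad aw\le\kappa,\qquad\sqrt{ab}\,w\le\kappa .
\]
For every matrix $Z$ we have $U_{T,J}[Z]=N^{-1}\sum_tZ_ty_tz_t^*$. Here $y_t\in\mathbb C^a$ lists the conjugates of the characters of $T_J$ at position $t$, and $z_t\in\mathbb C^b$ lists the products of the characters of the other modes. Thus $|y_t|^2=a$ and $|z_t|^2=b$, and the averages of $y_ty_t^*$ and $z_tz_t^*$ over $t$ are identity matrices. The vectors $y_t$ and $z_t$ depend on disjoint sets of digits.

Put $\Delta_i=U_i-U$. Lemma~\ref{lem:bern} with $M_t=y_tz_t^*$ has $v=\max(a,b)$, and gives
\begin{equation}\label{eq:U1}
\|U_1\|_S\le1+C\big(\sqrt{(a+b)w}+\sqrt{ab}\,w\big)\le C(1+\sqrt{bw}).
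\end{equation}
Next let $G$ be a fixed matrix with $b$ columns and at most $a$ rows, and take $M_t=Gz_ty_t^*$. The averages of $M_tM_t^*$ and $M_t^*M_t$ are $aGG^*$ and $\|G\|_F^2I$. So $v\le a\|G\|_S^2$, and Lemma~\ref{lem:bern} gives
\begin{equation}\label{eq:G}
\|G\Delta_i^*\|_S\le C\Big(\sqrt{aw}\,\|G\|_S+\sqrt a\,w\max_t|Gz_t|\Big).
\end{equation}
We use \eqref{eq:G} in three ways. With $G=U$ it gives $\|\Delta_1U^*\|_S\le C\sqrt\kappa$. With $G=z_t^*$ it gives $|\Delta_1z_t|\le C\sqrt b\,(\sqrt{aw}+\sqrt{ab}\,w)$ for each $t$, and so $\max_t|U_1z_t|\le C\sqrt b$. Finally, condition on $Z^{(1)}$ and take $G=U_1$ and $i=2$. Using \eqref{eq:U1},
\[
\|U_1\Delta_2^*\|_S\le C\big\{\sqrt{aw}\,(1+\sqrt{bw})+\sqrt{ab}\,w\big\}\le C\sqrt\kappa .
\]
Since $U_1U_2^*-UU^*=\Delta_1U^*+U_1\Delta_2^*$, the matrix diagonalized in Algorithm~\ref{alg} is within $\gamma=C\sqrt\kappa$ of $UU^*$.

\emph{The coefficients.} Condition on $Z^{(1)}$ and $Z^{(2)}$. Each basis element $\phi$ built by the algorithm, for any set that it examines, is a unit vector in a tile. It is a combination of at most $V$ characters, so $\|\phi\|_{\max}\le\sqrt V$. Put $\beta_\phi=\ip X\phi$ and $\hat\beta_\phi=\ip{Z^{(3)}}\phi$. By Lemma~\ref{lem:bern}, after enlarging the constant in $\gamma$,
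\[
|\hat\beta_\phi-\beta_\phi|\le C(\sqrt w+\sqrt V\,w)\le\gamma\qquad\text{for all these }\phi .
\]

\emph{The selection.} Choose a tame $K$ large enough that $\gamma\le\eps^2/M$. By Lemma~\ref{lem:sp}, the basis built for the true $\cS$ contains a set $\Phi$ of at most $M$ elements with $\|X\|^2-|\beta_\Phi|^2\le C_k\eps^2$. Here $\beta_\Phi$ is the vector of the coefficients $\beta_\phi$, $\phi\in\Phi$. The selected set satisfies $|\hat\beta_{\hat\Phi}|\ge|\hat\beta_\Phi|$, and hence $|\beta_{\hat\Phi}|\ge|\beta_\Phi|-2\sqrt M\gamma$. As $|\beta_\Phi|\le1$ and $\hat\Phi$ is orthonormal,
\begin{align*}
\Big\|X-\sum_{\phi\in\hat\Phi}\hat\beta_\phi\phi\Big\|^2
&=\|X\|^2-|\beta_{\hat\Phi}|^2+|\hat\beta_{\hat\Phi}-\beta_{\hat\Phi}|^2\\
&\le\|X\|^2-|\beta_\Phi|^2+4\sqrt M\gamma+M\gamma^2\le C_k\eps^2 .
\end{align*}
Taking the real part and trimming cannot increase the error. On the exceptional event, which has probability at most $\eps^2$, the loss is at most $4$. This proves the theorem. \qed

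\end{document}
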